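# The Least Membership Leakage in Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trained models leak which records they were trained on, and the success rate of the Bayesian attacker measures this leakage. Many bounds are known for particular algorithms. We ask how small the leakage can be made by *any* accurate algorithm, and we find its order for every binary hypothesis class. With $n$ records and realizable data, only two rates occur. The optimal success rate is $\frac12+\Theta\big(\frac1{n\log n}\big)$ if the class has finite Littlestone dimension, and $\frac12+\Theta\big(\frac1n\big)$ for every other learnable class. In the first case the model leaks less than it would by storing one random record, and neither differential privacy nor mutual information can certify this. We also show that $1/(n\ln n)$ is a floor for all statistical tasks, with a sharp constant. The optimal learner runs a new order-independent online learner on a subsample whose size is uniform on a logarithmic scale. Finally, we compute the leading constant exactly for thresholds and nearly exactly for parities.

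**Keywords:** Membership Inference, Bayesian Attacker, Littlestone Dimension.

## 1. Introduction

A membership inference attack (MIA) tries to decide whether a given record was used to train a given model. Del Grosso, Pichler, Palamidessi and Piantanida [1] proposed to measure privacy by the success rate of the Bayesian attacker, who knows the data distribution, the algorithm and the model parameters. They bounded this rate from below by the generalization gap and from above by a mutual information. In their experiments it falls towards $1/2$ as the number $n$ of training records grows.

These results assess an algorithm that has already been chosen. A designer needs the answer to a different question: among all algorithms that learn a given class, how close to a random guess can the Bayesian attacker be held?

An advantage of order $1/n$ looks like the natural limit. It is what a model leaks by storing one record, and it is obtained by training on a bounded number of records. Moreover, replacing the $n$ records one at a time can change the model completely, so some replacement has an effect of order $1/n$. We show that this limit can nevertheless be broken. The gain is exactly a logarithmic factor, and it is available exactly for the classes that can be learned online.

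### 1.1. Summary of Contributions

**1.** *The optimal leakage of every class.* The least advantage is of order $1/(n\log n)$ for classes of finite Littlestone dimension, and of order $1/n$ for all other classes of finite VC dimension (Theorem 1). We also find how the logarithm shrinks under label noise and under a smaller target error.

**2.** *Universal limits.* Every algorithm that tells two distributions apart leaks at least of order $1/(n\log n)$ (Theorem 2). For every bounded loss, a related limit holds between two sample sizes (Theorem 3).

**3.** *A learner that leaks less than one record.* We turn any order-independent online learner that rarely changes its output into a learner with advantage $O(1/(n\log n))$ on all distributions (Theorem 4). We construct such an online learner for every Littlestone class (Theorem 5).

**4.** *Matching lower bounds.* The coefficient of $1/(n\log n)$ grows at least linearly with the VC dimension (Theorem 6). With infinite Littlestone dimension, error $\alpha$ forces advantage $(1-2\alpha)/n$, and this constant is sharp (Theorem 7).

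**5.** *Limits of the usual guarantees.* Differential privacy and the mutual information bound of [1] never certify an advantage $o(1/n)$ for an accurate learner (Proposition 1).

### 1.2. Related Work

**Optimal Membership Inference:** The relation between overfitting and MIAs was studied in [2], and optimal attackers in [3, 1]. The total variation quantity that we minimize appears in [4], and it is bounded for several algorithms in [5]. The closest upper bounds are due to Voitovych et al. [6]. They show that a class of VC dimension $d$ can be learned with $O(d\log^2 n)$ traceable records, and thresholds with $O(1)$. To our knowledge, no learner with advantage $o(1/n)$ on all distributions was known.

**Fingerprinting:** Differentiating the output law along a path of distributions is the method of tracing attacks [7]. A fingerprinting lemma with a prior that is uniform in log-odds gives a correlation of order $1/\log n$ [7, 8]. Up to a constant, this is the two-point case of the lower bound in Theorem 2. Our upper bounds show that the logarithm in that lemma cannot be removed.

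**Differential Privacy and Online Learning:** Finite Littlestone dimension characterizes online learning [9] and differentially private learning [10, 11]; see [12] for nearly linear sample bounds. Theorem 7 uses the homogeneous sets of [10], which were applied to PAC-Bayes bounds in [13]. The lists in Theorem 5 are inspired by the irreducible classes of [14] and the essential hypotheses of [15]. The additional property we need is that they shrink monotonically as records are added.

**Stability:** Stopping an online learner at a random time is classical [16]. Our learner uses a different stopping law, and its analysis requires independence of the order of the records. Its guarantee can also be read as a bound on average sensitivity [17].

## 2. Preliminaries

Logarithms are natural. For a signed measure, $\|\cdot\|$ is half the total variation norm, so two probability measures are at distance at most $1$. The record space $\mathcal Z$ is countable, which avoids questions of measurability.

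### 2.1. Learning and Inference

A *learner* $\mathcal A$ maps a training set in $\mathcal Z^n$ to a random model $\widehat\theta\in\Theta$. Fix a loss $\ell:\Theta\times\mathcal Z\to[0,1]$ and a class $\mathcal H\subseteq\Theta$. For a distribution $P$ and i.i.d. records $Z_1,\dots,Z_n\sim P$, write

$$L_P(\theta)=\mathbb E_{Z\sim P}\,\ell(\theta,Z),\qquad \mathcal R(\mathcal A,P)=\mathbb E\,L_P(\widehat\theta),\qquad \mathrm{opt}(P)=\inf_{h\in\mathcal H}L_P(h).$$

We call $P$ *realizable* if $\mathrm{opt}(P)=0$.

Outside Section 3.2 we consider binary classification. There $\mathcal Z=\mathcal X\times\{\pm1\}$, $\Theta=\{\pm1\}^{\mathcal X}$, and $\ell$ is the zero-one loss. The output need not belong to $\mathcal H$.

**Definition 1 (Accuracy).** A learner is *$(\alpha,\eta)$-accurate* if $\mathcal R(\mathcal A,P)\le\alpha$ whenever $\mathrm{opt}(P)\le\eta$.

**Definition 2 (Littlestone dimension).** A class $V$ has $\mathrm{Ldim}(V)\ge0$ if it is nonempty. It has $\mathrm{Ldim}(V)\ge r+1$ if, for some point $x$, both classes $\{h\in V:h(x)=+1\}$ and $\{h\in V:h(x)=-1\}$ have Littlestone dimension at least $r$. We put $\mathrm{Ldim}(\emptyset)=-1$.

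We say that $\mathcal H$ *contains $M$ thresholds* if there are points $x_1,\dots,x_M$ and $h_1,\dots,h_M\in\mathcal H$ with $h_j(x_i)=+1$ exactly when $i\ge j$. We use the following theorem of Shelah; see [10, Theorem 3]: if $\mathrm{Ldim}(\mathcal H)=\infty$, then $\mathcal H$ contains $M$ thresholds for every $M$.

### 2.2. Attack Model and Assumptions

We use the model of [1] with a uniform prior. Let $T$ be a fair bit and let $J$ be uniform on $\{1,\dots,n\}$. The target record $S$ equals $Z_J$ if $T=1$, and it is a fresh draw from $P$ if $T=0$. The attacker knows $P$ and $\mathcal A$, observes $(\widehat\theta,S)$ and guesses $T$. By [1, Proposition 1], the best success probability is

$$\mathcal P_{\rm Suc}=\frac{1+\Delta(\mathcal A,P)}2,\qquad \Delta(\mathcal A,P)=\big\|p_{\widehat\theta S|T=1}-p_{\widehat\theta S|T=0}\big\|.$$

**Definition 3 (Leakage).** The *leakage* of $\mathcal A$ is $\Delta(\mathcal A)=\sup_P\Delta(\mathcal A,P)$, where $P$ ranges over all distributions. The *optimal leakage* $\Delta_n^\star(\mathcal H,\alpha,\eta)$ is the infimum of $\Delta(\mathcal A)$ over $(\alpha,\eta)$-accurate learners on $n$ records.

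Let $\nu_P$ be the law of $\widehat\theta$. Let $\nu_{P,z}$ be its law when a uniformly chosen position holds $z$ and the other records are i.i.d. from $P$. Then $\nu_P=\sum_zP(z)\nu_{P,z}$.

**Lemma 1.** For distributions $P,Q$ and $P_t=(1-t)P+tQ$,

$$\Delta(\mathcal A,P)=\sum_zP(z)\,\|\nu_{P,z}-\nu_P\|, \tag{1}$$

$$\frac{d}{dt}\nu_{P_t}=n\sum_z\big(Q(z)-P(z)\big)\,\nu_{P_t,z}. \tag{2}$$

*Proof.* Under both hypotheses $S$ has law $P$. Given $S=z$, the model has law $\nu_{P,z}$ if $T=1$ and law $\nu_P$ if $T=0$. This gives (1). Equation (2) is the product rule applied to $P_t^{\,n}$. ∎

## 3. Main Results

### 3.1. Optimal Success Rate of the Bayesian Attacker

**Theorem 1 (Optimal leakage).** Let $|\mathcal H|\ge2$ and $0<\alpha<1/2$, and put $\sigma=\eta+1/n$. The following holds for all sufficiently small $\sigma$, with constants that depend only on $\mathcal H$ and $\alpha$.

1. If $\mathrm{Ldim}(\mathcal H)<\infty$, then
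$$\Delta_n^\star(\mathcal H,\alpha,\eta)=\Theta\Big(\frac1{n\ln(1/\sigma)}\Big).$$
For $\eta=0$ this is $\Theta(1/(n\ln n))$.
2. If $\mathrm{Ldim}(\mathcal H)=\infty$ and $\mathrm{VC}(\mathcal H)<\infty$, then $\Delta_n^\star(\mathcal H,\alpha,\eta)=\Theta(1/n)$.
3. If $\mathrm{VC}(\mathcal H)=\infty$, then no learner is $(\alpha,\eta)$-accurate.

In the first case, if $|\mathcal H|\ge3$, there is a constant $K$ such that

$$\Delta_n^\star(\mathcal H,\alpha,0)=\Theta\Big(\frac1{n\ln(n\alpha)}\Big)\qquad\text{for all }\ \frac Kn\le\alpha\le\frac1{32}. \tag{3}$$

Here $K$ and the implied constants depend only on $\mathcal H$.

The logarithm measures the slack between the required error and the best attainable error. For example, error $n^{-0.99}$ is compatible with leakage $O(1/(n\log n))$, while error $O(1/n)$ forces leakage $\Omega(1/n)$. We assemble the proof at the end of Section 3.4.

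### 3.2. Every Useful Learner Leaks

The two results of this section hold for arbitrary model spaces and losses.

**Theorem 2 (Universal floor).** Let $\mathcal A$ be any learner, let $\Delta=\Delta(\mathcal A)$, and let $P_t=(1-t)P+tQ$. Then, for $0<t\le1/2$,

$$\|\nu_{P_t}-\nu_{P_{1-t}}\|\le n\Delta\ln\frac1t, \tag{4}$$

and

$$\|\nu_P-\nu_Q\|\le n\Delta\ln\frac{2e}{\Delta}. \tag{5}$$

In particular, $\|\nu_P-\nu_Q\|\ge\tau$ implies $\Delta\ge(\tau-o(1))/(n\ln n)$. Conversely, if $P$ and $Q$ have disjoint supports, some learner has $\|\nu_P-\nu_Q\|=1$ and leakage at most $1/(n\ln(n+1))$.

*Proof.* For $0<t<1$, let $r(z)=tQ(z)/P_t(z)\in[0,1]$ on the support of $P_t$. Then $t(1-t)(Q-P)=(r-t)P_t$. Since $\sum_z(Q-P)(z)=0$ and $\sum_zP_t(z)(\nu_{P_t,z}-\nu_{P_t})=0$, equation (2) gives

$$t(1-t)\frac d{dt}\nu_{P_t}=n\sum_zP_t(z)\Big(r(z)-\frac12\Big)\big(\nu_{P_t,z}-\nu_{P_t}\big).$$

By (1), the right side has norm at most $n\Delta/2$. Integration from $t$ to $1-t$ proves (4). The distances $\|\nu_P-\nu_{P_t}\|$ and $\|\nu_Q-\nu_{P_{1-t}}\|$ are each at most $nt$. Taking $t=\Delta/2$ proves (5). If $\Delta=0$, we let $t\to0$ instead and read the right side as zero.

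For the converse, let $k$ be the number of training records in the support of $Q$. Output one bit, equal to $1$ with probability

$$q(k)=\frac12+\frac{\ln(1+k)-\ln(1+n-k)}{2\ln(1+n)}.$$

Then $q(0)=0$ and $q(n)=1$. Consider any distribution that gives mass $p$ to the support of $Q$. If $p\in\{0,1\}$, nothing leaks. Otherwise let $B\sim\mathrm{Bin}(n-1,p)$. By (1), the advantage is

$$2p(1-p)\,\mathbb E[q(B+1)-q(B)]\le\frac{p(1-p)}{\ln(1+n)}\,\mathbb E\Big[\frac1{B+1}+\frac1{n-B}\Big].$$

The last expectation is at most $\frac1{np}+\frac1{n(1-p)}$, which gives the claim. ∎

Ignoring records shows that $n$ times the optimal leakage never increases with $n$. The next theorem shows that it cannot fall faster than $1/\ln n$, up to a change in accuracy.

**Theorem 3 (Comparison of sample sizes).** There is an absolute constant $m_0$ with the following property. Let $m_0\le m\le n$, and let $\mathcal A$ be a learner on $n$ records with $\mathcal R(\mathcal A,P)\le\mathrm{opt}(P)+\alpha$ for all $P$. Put

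$$k=8\,n\Delta(\mathcal A)\,\frac{\ln n}{\ln m}+\frac1m .$$

Then there is a learner $\mathcal B$ on $m$ records with

$$\Delta(\mathcal B)\le\frac{2k}m,\qquad \mathcal R(\mathcal B,P)\le\mathrm{opt}(P)+\alpha+\frac{4k}{\sqrt m}+\frac1m\quad\text{for all }P.$$

The same holds if both risk bounds are restricted to realizable $P$.

The proof is given in Appendix A.

### 3.3. Switching Cost and Success of the Attacker

A *rule* $\mu$ assigns a distribution $\mu_{\mathbf z}$ on $\Theta$ to every finite multiset $\mathbf z$ of records. It therefore ignores the order of the records. The rule is *faithful* if, whenever some $h\in\mathcal H$ labels $\mathbf z$ correctly, a draw from $\mu_{\mathbf z}$ does so almost surely. Its *switching cost* is

$$C=\sup_{z_1,z_2,\dots}\ \sum_{m\ge1}\big\|\mu_{z_1,\dots,z_m}-\mu_{z_1,\dots,z_{m-1}}\big\|.$$

For i.i.d. records from $P$, let $s_m$ be the expectation of the $m$-th summand. Then $\sum_ms_m\le C$.

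Given integers $1\le a\le b\le n$, put $\Lambda=\sum_{m=a}^b1/m$. We use the following learner.

> **Algorithm 1.**
> 1. Draw $m\in\{a,\dots,b\}$ with probability $1/(m\Lambda)$.
> 2. Choose $m$ of the $n$ training records uniformly at random, and call them $\mathbf z$.
> 3. Output a draw from $\mu_{\mathbf z}$.

A subsample of size $m$ contains the target with probability $m/n$. The weight $1/m$ cancels this factor, so a switch costs the same at every size. The switching cost is bounded, while the normalizer $\Lambda$ grows.

**Theorem 4 (Leakage of Algorithm 1).** For every faithful rule and every $P$,

$$\Delta(\mathcal A,P)\le\frac{1+\sum_{m=a}^bs_m}{n\Lambda},\qquad \mathcal R(\mathcal A,P)\le\frac1\Lambda\sum_{m=a}^b\frac{s_{m+1}}m+\frac{2b\,\mathrm{opt}(P)}\Lambda .$$

In particular, $\Delta(\mathcal A)\le(C+1)/(n\Lambda)$ and $\mathcal R(\mathcal A,P)\le(C/a+2b\,\mathrm{opt}(P))/\Lambda$.

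*Proof.* Let $\theta_m$ be a draw from $\mu_{Z_1,\dots,Z_m}$. Let $\lambda_m$ be its law, and let $\rho_m$ be the law of $(\theta_m,Z_m)$. Since the rule ignores order, $(\theta_m,Z_i)$ has law $\rho_m$ for every $i\le m$.

Given the size $m$, the pair $(\widehat\theta,S)$ has law $\lambda_m\otimes P$ under $T=0$. Under $T=1$ it has law $\frac mn\rho_m+(1-\frac mn)\lambda_m\otimes P$. Averaging over $m$,

$$p_{\widehat\theta S|T=1}-p_{\widehat\theta S|T=0}=\frac1{n\Lambda}\Big[\sum_{m=a}^b(\rho_m-\lambda_{m-1}\otimes P)+(\lambda_{a-1}-\lambda_b)\otimes P\Big].$$

The measure $\lambda_{m-1}\otimes P$ is the law of $(\theta_{m-1},Z_m)$. Conditioning on $Z_1,\dots,Z_m$ gives $\|\rho_m-\lambda_{m-1}\otimes P\|\le s_m$. The last term in the bracket has norm at most $1$. This proves the first bound.

The expected error of $\theta_m$ is its probability of misclassifying $Z_{m+1}$. This exceeds the same probability for $\theta_{m+1}$ by at most $s_{m+1}$. By faithfulness, $\theta_{m+1}$ can misclassify $Z_{m+1}$ only if every $h\in\mathcal H$ errs on one of $Z_1,\dots,Z_{m+1}$. That event has probability at most $(m+1)\,\mathrm{opt}(P)\le2m\,\mathrm{opt}(P)$. Averaging over $m$ proves the second bound. ∎

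The generalization gap of any loss with values in $[0,1]$ is at most $\Delta(\mathcal A,P)$; compare [1, Theorem 2]. So Theorem 4 bounds the gap for all such losses at once.

It remains to find rules of finite switching cost. The standard online learner [9], updated only on mistakes, switches at most $\mathrm{Ldim}(\mathcal H)$ times. However, its output depends on the order of the records, and it can reveal those on which it erred. We need a different construction.

**Theorem 5 (Order-independent online learning).** If $\mathrm{Ldim}(\mathcal H)=L<\infty$, there is a faithful rule with switching cost at most $(L+1)^2\ln(e(L+1))$.

For $V\subseteq\mathcal H$, $f\in\Theta$ and $U\subseteq\mathcal X$, let $V[f,U]$ be the set of $h\in V$ that agree with $f$ on $U$. For $0\le r\le L$ define

$$F_r(V)=\big\{f\in\Theta:\ \mathrm{Ldim}(V[f,U])\ge r\ \text{ whenever }|U|\le L+1-r\big\}.$$

These sets can only shrink when $V$ shrinks, and $V\subseteq F_0(V)$. For nonempty $V$, let the *rank* $r(V)$ be the largest $r\le L$ with $F_r(V)\ne\emptyset$. The sets $F_r(V)$ may be infinite, but the top one is not.

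**Lemma 2.** Let $V\neq\emptyset$, $r=r(V)$ and $q=L-r$. Then $|F_r(V)|\le(q+1)^{q+1}$.

*Proof.* Suppose that two distinct $f,f'\in F_r(V)$ agree on a set $U$ with $|U|\le q$. Let $x$ be a point where they differ. Both $V[f,U\cup\{x\}]$ and $V[f',U\cup\{x\}]$ have dimension at least $r$. Hence

$$\mathrm{Ldim}(V[f,U])\ge r+1. \tag{6}$$

If $q=0$, this is impossible even for $U=\emptyset$, so $|F_r(V)|=1$. Assume from now on that $q\ge1$.

*Every finite $F\subseteq F_r(V)$ with $|F|\ge2$ has a point at which each label is taken by at least $(|F|-1)/q$ members.* To see this, let $g$ be the pointwise majority of $F$, with ties broken arbitrarily. Since $F_{r+1}(V)$ is empty, there is a set $U$ with $|U|\le q$ and $\mathrm{Ldim}(V[g,U])\le r$. By (6), at most one member of $F$ agrees with $g$ on $U$. So at some $x\in U$ at least $(|F|-1)/q$ members disagree with $g$. At least as many agree with it, because $g$ is the majority.

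*Let $0\le j\le q+1$. If $F\subseteq F_r(V)$ is finite, $|F|\ge(q+1)^j$, and the members of $F$ agree on a set $U$ with $|U|\le q+1-j$, then $\mathrm{Ldim}(V[f,U])\ge r+j$ for $f\in F$.* For $j=0$ this is the definition of $F_r(V)$. For $j\ge1$, split $F$ at the point $x$ found above. Each part has at least $((q+1)^j-1)/q\ge(q+1)^{j-1}$ members. The claim follows by applying the case $j-1$ to both parts, with the set $U\cup\{x\}$.

If $F_r(V)$ had $(q+1)^{q+1}$ members or more, the case $j=q+1$, $U=\emptyset$ would give $\mathrm{Ldim}(V)\ge L+1$. This is a contradiction. ∎

*Proof of Theorem 5.* Given $\mathbf z$, let $V$ be the set of $h\in\mathcal H$ that label it correctly. If $V\neq\emptyset$, let $\mu_{\mathbf z}$ be uniform on the list $F_{r(V)}(V)$. Otherwise output a fixed predictor.

The rule is faithful. Indeed, let $f$ be in the list and let $(x,y)\in\mathbf z$. Since $L+1-r(V)\ge1$, the class $V[f,\{x\}]$ is nonempty. Hence $f(x)=y$.

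As records are added, $V$ shrinks and its rank cannot increase. There are at most $L+1$ steps at which the rank drops or $V$ becomes empty, and each costs at most $1$. While the rank is constant, the list passes from a set $F$ to a subset $F'$. This costs

$$1-|F'|/|F|\le\ln|F|-\ln|F'|.$$

These terms telescope. By Lemma 2, the total cost is at most

$$L+1+\sum_{q=0}^L(q+1)\ln(q+1)\le(L+1)^2\ln(e(L+1)).\qquad ∎$$

### 3.4. Learnability is not Enough to Reach the Floor

The next two lower bounds use only realizable distributions. So they remain true if privacy is required only on such distributions.

**Theorem 6 (Dependence on the VC dimension).** Let $|\mathcal H|\ge3$, $\mathrm{VC}(\mathcal H)<\infty$ and $d=\max\{1,\mathrm{VC}(\mathcal H)-1\}$. Let $\beta\in(0,1/2]$ and $\kappa,\xi\in(0,1)$ satisfy $n\beta>\xi d$. Every $(\alpha,0)$-accurate learner satisfies

$$\sup_{P\text{ realizable}}\Delta(\mathcal A,P)\ \ge\ (1-\kappa)\Big(1-\frac{2\alpha}{\beta\kappa}-\xi\Big)\frac{d}{2n\ln\big(n\beta/(\xi d)\big)} .$$

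In particular, if $\alpha\le1/32$ and $64n\alpha>d$, the supremum is at least $d/\big(8n\ln(64n\alpha/d)\big)$.

**Theorem 7 (Long chains of thresholds).** For every $n$ and $\zeta>0$ there is an $M$ with the following property. If $\mathcal H$ contains $M$ thresholds and $\mathcal A$ is $(\alpha,0)$-accurate on $n$ records, then

$$\Delta(\mathcal A,P)\ge\frac{1-2\alpha-\zeta}n$$

for some realizable $P$. Hence $\mathrm{Ldim}(\mathcal H)=\infty$ implies $\Delta(\mathcal A)\ge(1-2\alpha)/n$.

These theorems are proved in Appendices B and C.

*Proof of Theorem 1.* **Case 1, upper bound.** Let $C\ge1$ be the bound in Theorem 5. Run Algorithm 1 with $a=\lceil2C/\alpha\rceil$ and $b=\min\{n,\lfloor\alpha/(4\eta)\rfloor\}$, where $b=n$ if $\eta=0$. Since $b+1\ge\alpha/(4\sigma)$, for small $\sigma$ we have

$$\Lambda\ge\ln\frac{b+1}a\ge\frac12\ln\frac1\sigma\ge1 .$$

By Theorem 4, the learner is $(\alpha,\eta)$-accurate and leaks at most $2(C+1)/(n\ln(1/\sigma))$.

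**Case 1, lower bound.** Choose a point $x$ where two members of $\mathcal H$ differ. Let $P_t$ put mass $t$ on $(x,+1)$ and mass $1-t$ on $(x,-1)$. For $t\in\{0,\eta\}$, accuracy bounds the probability of the event $\widehat\theta(x)=+1$ above by $\alpha$ under $P_t$, and below by $1-\alpha$ under $P_{1-t}$. By (5) and (4),

$$\Delta(\mathcal A)\ge\frac{1-2\alpha-o(1)}{n\min\{\ln n,\ln(1/\eta)\}}\ge\frac{1-2\alpha-o(1)}{n\ln(2/\sigma)} .$$

**Equation (3).** Take $K=\max\{9C^2,d,64\}$, with $d$ as in Theorem 6. The learner above has $\Lambda\ge\ln(n\alpha/(3C))\ge\frac12\ln(n\alpha)\ge1$. Theorem 6 gives the lower bound $d/(16n\ln(n\alpha))$.

**Case 2.** The lower bound is Theorem 7. For the upper bound, minimize the empirical error on $m=O(\mathrm{VC}(\mathcal H)/\alpha^2)$ of the records. This has expected error at most $\eta+\alpha/2$ [18], and it leaks at most $m/n$.

**Case 3.** On the uniform distribution over $N$ shattered points with random labels, every learner has average error at least $(1-n/N)/2$. Let $N\to\infty$. ∎

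### 3.5. On What Mutual Information and Differential Privacy Can Certify

Two tools are commonly used to bound the Bayesian attacker. Differential privacy bounds the distance between the output laws on every pair of training sets that differ in one record. The bound in [1, Theorem 5] states that $d_{\rm KL}(\mathcal P_{\rm Suc}\,\|\,\frac12)\le I(T;\widehat\theta\mid S)$, where $d_{\rm KL}$ is the binary divergence. Neither tool reaches the optimal rate.

**Proposition 1.** Let $|\mathcal H|\ge2$, and let $\mathcal A$ be $(\alpha,0)$-accurate with $\alpha<1/2$. Then some two training sets that differ in one record have output laws at distance at least $(1-2\alpha)/n$. Moreover,

$$\sup_PI(T;\widehat\theta\mid S)\ge\frac{(1-2\alpha)^2}{2\pi^2n^2}.$$

*Proof.* Take $x$ and $P_t$ as in the preceding proof. Let $\phi(t)$ be the probability that $\widehat\theta(x)=+1$ under $P_t$. Then $\phi(1)-\phi(0)\ge1-2\alpha$. Changing the $n$ labels one at a time proves the first claim.

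Since $S$ and $T$ are independent, Pinsker's inequality and (2) give, under $P_t$,

$$I(T;\widehat\theta\mid S)\ge\frac12\sum_zP_t(z)\|\nu_{P_t,z}-\nu_{P_t}\|^2\ge\frac{t(1-t)\,\phi'(t)^2}{2n^2}.$$

If $I^\star$ denotes the supremum, then

$$1-2\alpha\le n\sqrt{2I^\star}\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi n\sqrt{2I^\star}.\qquad ∎$$

We have $d_{\rm KL}(\frac{1+\Delta}2\,\|\,\frac12)\le\Delta^2$. So the mutual information bound cannot exclude an advantage of $(1-2\alpha)/(5n)$ for any accurate learner.

## 4. Examples

### 4.1. Finite Classes and Parities

For a finite class, draw a uniformly random consistent hypothesis, or output a fixed predictor if there is none. The telescoping argument in Theorem 5 gives $C\le1+\ln|\mathcal H|$. Hence a classifier with $B$ bits of parameters can be trained, to any fixed error on realizable data, with leakage at most

$$\frac{B\ln2+2+o(1)}{n\ln n}.$$

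For parities on $\mathbb F_2^D$, the consistent set is halved at most $D$ times, at cost $1/2$ each time, and it becomes empty at most once. So $C\le D/2+1$. For a lower bound, apply Theorem 6 with $\beta=1/2$, $\kappa=2\sqrt\alpha$ and $\xi=1/\ln n$. For $D\ge2$ and fixed $\alpha<1/4$ we obtain

$$(1-2\sqrt\alpha)^2\,\frac{D-1}2-o(1)\ \le\ n\ln n\cdot\Delta_n^\star(\mathcal H,\alpha,0)\ \le\ \frac D2+2+o(1).$$

The ratio of the two sides tends to $1$ for large $D$ and small $\alpha$.

### 4.2. Thresholds

Let $\mathcal H$ be the class of thresholds on $\mathbb N$. Consider the rule that predicts $+1$ from the smallest positively labeled point onwards, and predicts $-1$ everywhere if there is no such point. It is faithful. It switches at step $m$ only if $Z_m$ is the unique smallest positive record, so $s_m\le1/m$ for every $P$.

With $a=\lceil\sqrt n\rceil$ and $b=n$, Theorem 4 gives error at most $1/a$ and leakage at most $(1+1/\Lambda)/n$. With probability $2(\alpha-1/a)$, replace the output by a constant predictor of random sign. The error is then at most $\alpha$, and the leakage is multiplied by $1-2\alpha+o(1)$. Together with Theorem 7, this gives

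$$\Delta_n^\star(\mathcal H,\alpha,0)=\frac{1-2\alpha+o(1)}n .$$

Thresholds on $\{1,\dots,M\}$ fall under the first case of Theorem 1. Let $c_M=\liminf_n n\ln n\cdot\Delta_n^\star$ be their coefficient, for fixed $\alpha<1/2$ and $\eta=0$. We claim that $c_M\to\infty$, although the VC dimension is one.

Suppose instead that $c_M<c$ for infinitely many $M$, and fix $\alpha'\in(\alpha,1/2)$. Choose $m$ large in terms of $c$, $\alpha$ and $\alpha'$. For each such $M$, Theorem 3 gives an $(\alpha',0)$-accurate learner on $m$ records with leakage below $(1-2\alpha')/(2m)$. This contradicts Theorem 7 when $M$ is large.

## 5. Summary and Concluding Remarks

We determined the order of the least success rate of the Bayesian membership attacker for every binary class. On realizable data, the optimal advantage is of order $1/(n\log n)$ for classes that can be learned online, and of order $1/n$ for all other learnable classes. No learner that distinguishes two distributions can improve on the first rate. Reaching it requires no added noise, only a subsample of random size and a rule that eventually stops changing.

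Three limitations remain. First, for a general class we only locate the coefficient of $1/(n\ln n)$ between $\Omega(\mathrm{VC}(\mathcal H))$ and $O(L^2\log(L+1))$. Section 4.2 shows that the VC dimension alone does not control it. Second, the rule of Theorem 5 may output predictors outside $\mathcal H$, and we make no claim about its running time. Third, the Bayes success rate averages over the target record, so a small value does not protect every individual record.

## Appendix A. Proof of Theorem 3

**The learner.** Put $w_0=n^{-4}$ and $\gamma=\ln m/(8\ln n)$. Let $W_1,\dots,W_m\in[w_0,1]$ be independent of each other and of the data, with

$$\Pr\{W_i>w\}=(w_0/w)^\gamma\qquad(w_0\le w<1).$$

Each $W_i$ equals $1$ with probability $w_0^\gamma=m^{-1/2}$. On $(w_0,1)$ its density $f$ satisfies $\Pr\{W_i>w\}=wf(w)/\gamma$.

Given $Z_1,\dots,Z_m$, let $P_W$ give mass $\pi_i=W_i/\sum_jW_j$ to $Z_i$. The learner $\mathcal B$ runs $\mathcal A$ on $n$ independent draws from $P_W$. Write $\nu(W)$ for its output law given the data and the weights. Let $\nu^{-i}$ be the same law with $W_i$ set to zero, and let $D_i=\|\nu(W)-\nu^{-i}\|$.

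**Sensitivity.** By (2), $W_i\,\partial_i\nu(W)=n\pi_i(\nu_{P_W,Z_i}-\nu_{P_W})$. By (1), it follows that

$$\sum_iW_i\|\partial_i\nu(W)\|\le n\Delta(\mathcal A).$$

We lower the $i$-th weight first to $w_0$ and then to $0$. The expected change in the first step is at most

$$\mathbb E\int_{w_0}^1\Pr\{W_i>w\}\,\|\partial_i\nu(w,W_{-i})\|\,dw\le\frac1\gamma\,\mathbb E\big[W_i\|\partial_i\nu(W)\|\big].$$

The second step changes the law by at most $nw_0$ whenever some other weight equals $1$. Therefore, if $m_0$ is large enough,

$$\mathbb E\sum_iD_i\le\frac{n\Delta(\mathcal A)}\gamma+mn^{-3}+m(1-m^{-1/2})^{m-1}\le k. \tag{7}$$

**Leakage.** Let $\theta^{-i}$ be a draw from $\nu^{-i}$. The pair $(\theta^{-i},W)$ is independent of $Z_i$. By the triangle inequality, the law of $(\widehat\theta,Z_i)$ is within $2\,\mathbb ED_i$ of the product of its marginals. Averaging over $i$ and using (7) gives $\Delta(\mathcal B)\le2k/m$.

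**Risk.** The weights are independent of the data, so $\mathbb E\,\mathrm{opt}(P_W)\le\mathrm{opt}(P)$. In particular, $P_W$ is almost surely realizable if $P$ is. The guarantee on $\mathcal A$ gives

$$\mathbb E\sum_i\pi_i\,\ell(\widehat\theta,Z_i)\le\mathrm{opt}(P)+\alpha .$$

By independence, $\mathbb E[\pi_i\,\ell(\theta^{-i},Z_i)]=\mathbb E[\pi_iL_P(\theta^{-i})]$. Replacing $\theta^{-i}$ by $\widehat\theta$ on both sides and summing over $i$ yields

$$\mathcal R(\mathcal B,P)\le\mathrm{opt}(P)+\alpha+2\,\mathbb E\sum_i\pi_iD_i .$$

By the Chernoff bound, at least $\sqrt m/2$ weights equal $1$, except with probability $e^{-\sqrt m/8}$. In that case every $\pi_i$ is at most $2/\sqrt m$. So the last term is at most $4k/\sqrt m+2e^{-\sqrt m/8}\le4k/\sqrt m+1/m$. ∎

## Appendix B. Proof of Theorem 6

There are points $x_1,\dots,x_d$ and a record $z_0=(x_0,y_0)$ such that every labeling of $x_1,\dots,x_d$ is realized by some $h\in\mathcal H$ with $h(x_0)=y_0$. If $\mathrm{VC}(\mathcal H)\ge2$, take a shattered set. Otherwise fix any $x_0$. Two of any three distinct hypotheses agree at $x_0$, and these two differ at some $x_1$.

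**A family of distributions.** For $u\in[-1,1]^d$, let $P_u$ put mass $\beta|u_j|/d$ on $z_j=(x_j,\operatorname{sign}u_j)$ and the remaining mass on $z_0$. Every $P_u$ is realizable. Let $\Delta=\sup_u\Delta(\mathcal A,P_u)$, and let $\Phi_j(u)=\mathbb E\,\widehat\theta(x_j)$ under $P_u$. The function $\Phi_j$ is a polynomial on each orthant.

Put $\delta(z)=\|\nu_{P_u,z}-\nu_{P_u}\|$. If no coordinate of $u$ vanishes, (2) gives

$$|u_j\,\partial_j\Phi_j(u)|\le2nP_u(z_j)\big(\delta(z_j)+\delta(z_0)\big).$$

Since $\sum_{j\ge1}P_u(z_j)\le\frac12\le P_u(z_0)$, equation (1) yields

$$\sum_{j=1}^d|u_j\,\partial_j\Phi_j(u)|\le2n\Delta. \tag{8}$$

**A prior.** Let $v_0=\xi d/(n\beta)<1$ and $\Lambda_0=\ln(1/v_0)$. Draw the coordinates $u_j$ independently, with uniform signs. With probability $\kappa$, let $|u_j|=1$. Otherwise let $|u_j|$ have density $1/(\Lambda_0v)$ on $[v_0,1]$. Let $G_j(v)$ be the average of $\Phi_j$ over the other coordinates when $u_j=v$.

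Changing $u_j$ from $v_0$ to $-v_0$ moves $P_u$ by $\xi/n$. Hence $|G_j(v_0)-G_j(-v_0)|\le2\xi$, and

$$\mathbb E|u_j\,\partial_j\Phi_j(u)|\ge\frac{1-\kappa}{2\Lambda_0}\int_{v_0\le|v|\le1}|G_j'(v)|\,dv\ge\frac{1-\kappa}{2\Lambda_0}\big(G_j(1)-G_j(-1)-2\xi\big). \tag{9}$$

**Accuracy.** Counting only the errors at points $x_j$ with $|u_j|=1$, we get

$$\alpha\ge\mathbb E\,\mathcal R(\mathcal A,P_u)\ge\frac{\beta\kappa}{4d}\sum_{j=1}^d\big(2-G_j(1)+G_j(-1)\big).$$

Sum (9) over $j$, and use this inequality together with (8):

$$2n\Delta\ge\frac{(1-\kappa)\,d}{\Lambda_0}\Big(1-\frac{2\alpha}{\beta\kappa}-\xi\Big).$$

This is the first claim. The second follows with $\beta=16\alpha$, $\kappa=1/2$ and $\xi=1/4$. ∎

## Appendix C. Proof of Theorem 7

The attacker compares the model's predictions just to the left and just to the right of the target. For $f:\mathbb Z_N\to\{0,1\}$ and an integer $R\ge1$, define

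$$D_wf(x)=\frac1w\sum_{t=1}^w\big(f(x+t)-f(x-t)\big),\qquad g(f,x)=\frac1R\sum_{s=1}^R|D_{2^s}f(x)|\in[0,1].$$

**Lemma 3.** For every $f$, the average of $g(f,x)$ over $x\in\mathbb Z_N$ is at most $11/\sqrt R$.

*Proof.* At frequency $\omega\in[-\pi,\pi]$, the operator $D_w$ has Fourier multiplier $\frac{2i}w\sum_{t=1}^w\sin t\omega$. This vanishes at $\omega=0$. Elsewhere the sum has modulus at most $\min\{w^2|\omega|,\pi/|\omega|\}$, so the multiplier has modulus at most $2\pi\min\{w|\omega|,1/(w|\omega|)\}$. The squares of these bounds, summed over $w=2^s$, total at most $4\pi^2\cdot\frac83<121$. Parseval's identity and the Cauchy–Schwarz inequality finish the proof. ∎

*Proof of Theorem 7.* We may assume that $\mathcal A$ is symmetric, since shuffling its input changes neither its risk nor its leakage.

Choose $\xi>0$ and $R$ with $2(n+1)\xi+11n/\sqrt R\le\zeta/2$. For $n$ independent uniform points of $\{1,\dots,N\}$, let $E$ be the event that they lie more than $2^R$ from each other and from both endpoints. Choose an even $N>n$ with $\Pr(E^c)+2n/N\le\zeta/2$.

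**A homogeneous set.** Consider a set of $n+1$ of the $M$ threshold points, and indices $0\le j,k\le n$. Remove the point that has exactly $k$ of the others below it. Label the $j$ smallest remaining points $-1$ and the rest $+1$, and run $\mathcal A$ on them. Record the probability that the removed point is predicted $+1$, rounded down to a multiple of $\xi$.

These arrays color the $(n+1)$-element sets with a number of colors that depends only on $n$ and $\xi$. By Ramsey's theorem, if $M$ is large, there are $N$ points all of whose $(n+1)$-element subsets have the same array $(q_{j,k})$. Rename these points $1,\dots,N$ in increasing order.

Let $P$ be uniform on them, with label $+1$ exactly above $N/2$. This distribution is realizable. Condition on a training set that satisfies $E$ and has $j$ negative labels. A point outside it, with exactly $k$ training points below, is predicted $+1$ with probability within $\xi$ of $q_{j,k}$.

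**Accuracy forces jumps.** Put $o_j=\max_kq_{j,k}-\min_kq_{j,k}$. Given such a training set, the expected error is at least

$$\frac12\min_kq_{j,k}+\frac12\big(1-\max_kq_{j,k}\big)-\xi-\frac nN=\frac{1-o_j}2-\xi-\frac nN .$$

Taking expectations over the training set, and hence over $j$,

$$\mathbb E[\mathbf 1_E\,o_j]\ge\Pr(E)-2\alpha-2\xi-\frac{2n}N. \tag{10}$$

**Jumps reveal members.** Let $f$ be the indicator of $\{\widehat\theta=+1\}$ on $\{1,\dots,N\}$, which we identify with $\mathbb Z_N$. On the event $E$, the windows around a training point contain no other training point and do not wrap around. So at the $k$-th smallest training point, the conditional expectation of $g$ is at least $|q_{j,k}-q_{j,k-1}|-2\xi$. The sum of these bounds over $k$ is at least $o_j-2n\xi$.

Write $g(\widehat\theta,S)$ for the value of $g$ at the target point. Since $g\ge0$, we have shown that

$$n\,\mathbb E[g(\widehat\theta,S)\mid T=1]\ge\mathbb E[\mathbf 1_E\,o_j]-2n\xi .$$

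Under $T=0$ the target is uniform and independent of the model, so Lemma 3 gives $\mathbb E[g(\widehat\theta,S)\mid T=0]\le11/\sqrt R$. As $g$ takes values in $[0,1]$, the two conditional expectations differ by at most $\Delta(\mathcal A,P)$. With (10), we conclude that

$$n\Delta(\mathcal A,P)\ge\Pr(E)-2\alpha-2(n+1)\xi-\frac{2n}N-\frac{11n}{\sqrt R}\ge1-2\alpha-\zeta.\qquad ∎$$
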